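# Layered Box Compression of Voxelized Vector Fields has Exponent Exactly $k$ when $D\ge 2k$, unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

A voxelized vector field places a vector of $\mathbb R^D$ at every voxel of a $k$-dimensional grid. A *layering* compresses it to a list of boxes, each with one summary vector. A voxel is decoded as the summary of the first box containing it. Let $\mathrm{OPT}$ be the length of a shortest layering whose Euclidean error is at most $\varepsilon$ at every voxel.

For fixed $k$ and $D$, a grid of $O(\mathrm{OPT}^k)$ disjoint boxes meeting the error bound can be found in polynomial time. We prove that this exponent is optimal for every $k\ge2$ and $D\ge 2k$, unless P = NP. For each $\delta>0$, it is NP-hard to distinguish $\mathrm{OPT}\le m$ from $\mathrm{OPT}>m^{k-\delta}$.

We also treat a single scalar energy, again assuming P ≠ NP. In the plane the optimal exponent is exactly $2$, although exponent $3/2$ is known to be achievable for lossless compression. For $k\ge3$ it lies between $\lfloor k/3\rfloor+1$ and $k$. This last lower bound holds even if the algorithm may exceed the error bound by any fixed factor below two.

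## 1 Introduction

Rate-distortion theory [Sha59] asks for the shortest description of data that meets a given fidelity. For scientific data the fidelity is often a bound on the error at every sample. Zhang [Zha25] studied the computational cost of this requirement when a voxel array is described by boxes, with one summary per box. He formulated it as a covering problem, in which each box must be accurate on all of its voxels, and gave NP-hardness and APX-hardness results for it.

The decoder in [Zha25, Algorithm 1] writes the boxes one after another, and later writes replace earlier ones. A box therefore only needs to be accurate where it stays visible. We ask how well a polynomial time compressor can exploit this freedom.

### 1.1 Voxelized Vector Field Data

Our data is an explicitly given array
$$A:[n_1]\times\cdots\times[n_k]\to\mathbb Q^D$$
with $N$ voxels. The dimensions $k$ and $D$ are constants, and $|\cdot|$ is the Euclidean norm. This includes two distortions for a vector field $X$ that are considered in [Zha25]:

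1. For **Euclidean distortion**, take $A=X$.
2. For the **energy gap distortion** $|f(X_p)-f(\hat X_p)|$, take the scalar array $A=f\circ X$, so that $D=1$.

Every scalar array arises in the second way. Use the injective field $X_p=(p,A(p))$ and let $f$ be the last coordinate.

### 1.2 Preliminaries

A **box** is a product of $k$ integer intervals in the grid. It **spans** an axis if its interval there is the whole axis. Otherwise it is **bounded** in that axis. A **slab** is a box bounded in at most one axis.

A set of voxels is **feasible** for the error bound $\varepsilon$ if its values lie in a closed ball of radius $\varepsilon$. Signs are elements of $\{+1,-1\}$, abbreviated $+$ and $-$.

### 1.3 Compression as a Box Layering Problem

**Definition 1.** A **layering** is a list $(R_1,c_1),\dots,(R_M,c_M)$ of boxes $R_i$ and summaries $c_i\in\mathbb R^D$. It is **valid** for $\varepsilon$ if every voxel $p$ lies in some box, and the first such box $R_i$ satisfies $|A(p)-c_i|\le\varepsilon$.

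A layering is decoded by writing its boxes from last to first. With one fixed-length record per box, maximizing the compression ratio is the following problem.

> **Problem 1.** $(k,D)$-LayeredCompression
>
> **Input:** An array $A$ and a rational $\varepsilon>0$.
>
> **Output:** A valid layering of minimum length. This length is denoted $\mathrm{OPT}(A,\varepsilon)$.

**Definition 2.** The **exponent** $e(k,D)$ is the infimum of all $e$ for which some polynomial time algorithm always returns a valid layering of length $O(\mathrm{OPT}^e)$.

Exponent $e$ corresponds to approximation ratio $O(\mathrm{OPT}^{e-1})$. Our lower bounds use the following fact.

**Observation 1.** Let $W$ be a nonempty set of voxels, and let $R$ be the first box of a valid layering that meets $W$. Then $R\cap W$ is feasible.

*Proof.* Every voxel of $R\cap W$ is decoded as the summary of $R$. ∎

**Why Layers?** Layerings occur in several fields. They are decision lists [Riv87] whose tests are boxes, and databases use them as priority histograms [TGIK02]. Hardness of approximation for decision lists with an unbounded number of attributes goes back to [HJLT96].

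The closest earlier work is by Applegate, Calinescu, Johnson, Karloff, Ligett and Wang [ACJ+07]. They study lossless layerings in the plane, called rectangle rule lists, as a model of access control lists. They prove NP-hardness and give an $O(\mathrm{OPT}^{1/2})$-approximation, which is exponent $3/2$. For covers, greedy set cover gives ratio $O(\log N)$ in every fixed dimension. We show that neither guarantee extends to error-bounded layerings unless P = NP.

## 2 Outline of Main Results

The upper bound, shown in Section 3, uses no overlap between boxes.

**Theorem 1.** For fixed $k$ and $D$, a partition of the grid into at most $(2k\,\mathrm{OPT}+1)^k$ feasible boxes, together with their summaries, can be computed in polynomial time.

Our main result is the matching lower bound in every dimension.

**Theorem 2.** Fix $k\ge2$, $D\ge2k$ and $\delta>0$. Given $A$, $\varepsilon$ and an integer $m$, it is NP-hard to distinguish
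$$\mathrm{OPT}(A,\varepsilon)\le m\qquad\text{from}\qquad \mathrm{OPT}(A,\varepsilon)>m^{k-\delta}.$$

For the energy gap distortion we prove the following.

**Theorem 3.** Let $D=1$ and fix $\delta>0$.

1. For $k=2$ and values in $\{-3,\dots,3\}$, it is NP-hard to distinguish $\mathrm{OPT}(A,3/2)\le m$ from $\mathrm{OPT}(A,3/2)>m^{2-\delta}$.
2. For fixed $k\ge3$ and $1\le\varepsilon'<2$, and values in $\{-2,0,2\}$, it is NP-hard to distinguish $\mathrm{OPT}(A,1)\le m$ from $\mathrm{OPT}(A,\varepsilon')>m^{\lfloor k/3\rfloor+1-\delta}$.

In both theorems the hard arrays are cubes of side at most $m^k$, and the short layerings consist of slabs. The number $m$ tends to infinity in the reductions, so constant factors and powers of $\log N$ are absorbed by decreasing $\delta$. Appending zero coordinates to the values does not change $\mathrm{OPT}$. We obtain:

**Corollary 1.** Assume P ≠ NP. Then:

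| Range | Exponent |
|---|---|
| $k\ge2,\ D\ge2k$ | $e(k,D)=k$ |
| $k=2,\ D\ge1$ | $e(2,D)=2$ |
| $k\ge3,\ D\ge1$ | $\lfloor k/3\rfloor+1\le e(k,D)\le k$ |

We do not determine the exact value when $k\ge3$ and $D<2k$.

The reductions are deterministic and run as follows:
$$\text{3SAT}\ \xrightarrow{\ \text{Lemma 1}\ }\ \text{monotone circuit}\ \xrightarrow{\ \text{Lemma 2}\ }\ \text{network}\ \xrightarrow{\ \text{Sections 5.2–5.4}\ }\ \text{tile}\ \xrightarrow{\ \text{Lemma 3}\ }\ \text{array}.$$
They rely on the explicit expanders of [GUV09]. They use neither the PCP theorem nor the hardness results of [Zha25].

## 3 Compressing by a Grid is Easy

A **cut** is a hyperplane between two consecutive coordinates of one axis. It **separates** a set of voxels if the set has members on both sides. The algorithm below is the rectangle stabbing method of Gaur, Ibaraki and Krishnamurti [GIK02], applied to infeasible sets.

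> **Algorithm 1: Grid Compression**
>
> 1. Find nonnegative weights on the cuts, of minimum total weight, such that every infeasible set of at most $D+1$ voxels is separated by cuts of total weight at least $1$.
> 2. On each axis, let $\Sigma_j$ be $k$ times the weight of its first $j$ cuts. Select cut $j$ if $\lfloor\Sigma_j\rfloor>\lfloor\Sigma_{j-1}\rfloor$.
> 3. Return the cells formed by the selected cuts. Summarize each cell by the center of the smallest ball containing its values.

*Proof of Theorem 1.*

**Correctness:** Suppose a cell is infeasible. Apply Helly's theorem to the balls of radius $\varepsilon$ around its values. The cell then contains an infeasible set of at most $D+1$ voxels. On some axis, the cuts separating this set have weight at least $1/k$. They are consecutive, so one of them is selected. This contradicts the set lying in one cell.

**Size:** The facets of an optimal layering lie on at most $2k\,\mathrm{OPT}$ cuts, apart from those on the boundary of the grid. Voxels not separated by these cuts belong to the same boxes and receive the same summary. Hence these cuts separate every infeasible set, and the optimum in Step 1 is at most $2k\,\mathrm{OPT}$.

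If Step 2 selects $h_a$ cuts on axis $a$, then $\sum_a h_a\le2k^2\,\mathrm{OPT}$. By the AM–GM inequality, the number of cells is
$$\prod_a(h_a+1)\le(2k\,\mathrm{OPT}+1)^k.$$

**Complexity:** The linear program has $O(N^{D+1})$ constraints. A smallest enclosing ball of rational points has a rational center. It can be found by trying all affinely independent subsets of at most $D+1$ points. ∎

## 4 Scheduling a Network by Intervals is Hard

We first isolate a one-dimensional problem, which will later be placed on every axis of the array.

**Definition 3.** A **network** is a finite linearly ordered set $\Lambda$ of **labels**. Each label $u$ has two sets of **inputs** $P^+(u),P^-(u)\subseteq\Lambda$, and the relation of being an input is acyclic. A label with no inputs is a **leaf**. Each leaf must be immediately followed in the order by a non-leaf, called its **guard**.

**Definition 4.** A **schedule** of length $c$ is a sequence of intervals $J_1,\dots,J_c$ covering $\Lambda$, with signs $\beta_1,\dots,\beta_c$, such that
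$$P^{\beta_i}(u)\subseteq J_1\cup\dots\cup J_{i-1}\quad\text{whenever }J_i\text{ is the first interval containing }u.\tag{1}$$

**Definition 5.** A **deadlock** is a nonempty set $Z\subseteq\Lambda$ with two properties. It contains the guard of each of its leaves, and it meets both $P^+(u)$ and $P^-(u)$ for each of its non-leaves $u$.

A leaf can be scheduled at any time, but an interval containing two leaves also contains a guard. In our networks every guard waits for the output of a monotone circuit on the leaves. Leaves must be scheduled one at a time until they satisfy the circuit. After that, a few long intervals finish the schedule.

### 4.1 From 3SAT to a Monotone Circuit

A monotone circuit has binary AND and OR gates, and $|C|$ is its number of gates. We identify an assignment to its variables $z_1,\dots,z_S$ with a subset of $[S]$.

We use the following theorem of Guruswami, Umans and Vadhan, with their expansion parameter set to $1/2$.

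**Theorem 4 ([GUV09]).** Fix $\alpha>0$. For all $2\le K\le L$ there is a map $\Gamma:[L]\times[d]\to[S]$, computable in time polynomial in $\log L$, with
$$d=O\big((\log L\cdot\log K)^{1+1/\alpha}\big),\qquad S\le d^2K^{1+\alpha},$$
such that $|\Gamma(U\times[d])|\ge d|U|/2$ whenever $|U|\le K$.

The next lemma combines two known ideas. Encoding a witness by its neighborhood in a disperser is due to Umans [Uma99]. Taking a conjunction over a family of hash functions, one of which has no collisions, appears in Marx's work on monotone circuits [Mar13]. See [DS04, CMV23] for background on minimum monotone satisfying assignments.

**Lemma 1.** Fix $0<\eta\le1/2$. There are a constant $b$ and a polynomial time algorithm with the following property. It maps a 3CNF formula $\varphi$ on $n$ variables, for $n$ sufficiently large, to a monotone circuit $C$ with $S\ge n$ variables and $|C|\le S^b$, such that:

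1. If $\varphi$ is satisfiable, then $C$ accepts a set of size at most $S^\eta$.
2. Otherwise, every accepted set has size at least $S^{1-\eta}$.

*Proof.*

**Parameters:** Put $\alpha=\eta/4$ and $K=n^{\lceil(3+1/\alpha)/\alpha\rceil}$. Apply Theorem 4 with $L=2^{n+1}$, viewing the nonempty bit strings of length at most $n$ as distinct elements of $[L]$.

For large $n$ we have $d\le n^{2+1/\alpha}$, so $nd\le K^\alpha$. Enlarging $S$ if necessary, we may assume $K\le S\le K^{1+3\alpha}$. Hence, for large $n$,
$$nd\le S^\eta,\qquad K/2\ge S^{1-\eta}.\tag{2}$$

Given $z\subseteq[S]$, call a string $u$ **supported** if $\Gamma(u,i)\in z$ for all $i\in[d]$. By expansion, if $|z|<K/2$ then fewer than $K$ strings are supported.

**Registers:** We allow constants in the circuit for now. Encode $u\in\{0,1\}^j$ as
$$\langle u\rangle=(1,u_1,1-u_1,\dots,u_j,1-u_j).$$
A **register** is a tuple $Y=(y_0,\dots,y_{2j})$ of wires. Define $Y\cdot1=(Y,y_0,0)$ and $Y\cdot0=(Y,0,y_0)$. These operations append a bit to an encoded string, and they send the zero register to the zero register.

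Given a circuit for a Boolean function $h$, pushing negations to the variables gives a monotone circuit $h^*$ of proportional size with $h^*(\langle u\rangle)=h(u)$. For each string length, let $h_{i,s}(u)$ indicate that $\Gamma(u,i)=s$. Let $\mathsf{Filter}(Y)$ be the register obtained by taking the AND of each wire of $Y$ with
$$\bigwedge_{i\in[d]}\ \bigvee_{s\in[S]}\big(z_s\wedge h_{i,s}^*(Y)\big).$$
This operation is monotone in $Y$ and $z$. It fixes the zero register and the encodings of supported strings. It sends the encodings of all other strings to zero.

**Construction:** Choose a prime $\pi$ with $nK^2<\pi\le2nK^2$. For $\xi\in\mathbb F_\pi$, define the hash $H_\xi(u)=\sum_i u_i\xi^{i-1}$.

For each $\xi$ we build registers $Y_{j,a}$, where $0\le j\le n$ and $a\in\mathbb F_\pi$. Set $Y_{0,0}=(1)$ and $Y_{0,a}=(0)$ for $a\ne0$. For $j\ge1$ set, wire by wire,
$$Y_{j,a}=\mathsf{Filter}(Y_{j-1,a}\cdot0)\ \vee\ \mathsf{Filter}(Y_{j-1,a-\xi^{j-1}}\cdot1).\tag{3}$$
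Finally, put
$$C_\xi=\bigvee_a\big((Y_{n,a})_0\wedge\varphi^*(Y_{n,a})\big),\qquad C=\Big(\bigwedge_\xi C_\xi\Big)\vee\bigwedge_{s\in[S]}z_s.$$

The circuit $C$ rejects $\emptyset$ and accepts $[S]$, so its constants can be eliminated. We may assume its output is a gate. The construction takes time polynomial in $n$, and $n\le S$, which gives the constant $b$.

**Completeness:** Let $u$ satisfy $\varphi$. Let $z$ consist of all $\Gamma(u_{\le j},i)$, where $u_{\le j}$ is the prefix of length $j\in[n]$ and $i\in[d]$. Then $|z|\le nd\le S^\eta$, and all these prefixes are supported. By monotonicity and induction on $j$,
$$Y_{j,H_\xi(u_{\le j})}\ge\langle u_{\le j}\rangle$$
holds wire by wire, for every $\xi$. Thus every $C_\xi$ accepts.

**Soundness:** Suppose $C$ accepts a set $z$ with $|z|<S^{1-\eta}$. Then $z\ne[S]$, so every $C_\xi$ accepts. By (2), fewer than $K$ strings are supported.

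Two distinct strings of equal length have the same hash for fewer than $n$ values of $\xi$. Since $\pi>nK^2$, we can fix $\xi$ for which no two supported strings of equal length collide.

We claim that for $j\ge1$, each $Y_{j,a}$ is zero or encodes a supported string of length $j$ with hash $a$. By induction, each of the two terms in (3) has this form. They cannot both be nonzero, since they would encode colliding strings with different last bits. This proves the claim.

As $C_\xi$ accepts, some $Y_{n,a}$ encodes a string $u$ with $\varphi(u)=1$. ∎

### 4.2 From the Circuit to a Network

We next compose $C$ with itself, a standard way of amplifying a gap (compare [ABMP01]). The composed circuit is useful here because its gates fall into few classes, and a small accepted set needs only a few of its gates.

**Lemma 2.** Fix $0<\eta\le1/2$. In polynomial time, a 3CNF formula $\varphi$ on $n$ variables, for $n$ sufficiently large, can be mapped to a network $\Lambda$ and an integer $q$ with $n\le q\le|\Lambda|\le q^{1+\eta}$, such that:

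1. If $\varphi$ is satisfiable, then there is a schedule of length at most $q^{2\eta}$.
2. Otherwise, every set of fewer than $q^{1-\eta}$ leaves is disjoint from some deadlock.

*Proof.* Take $C$, $S$ and $b$ from Lemma 1. Put $r=\lceil(b+1)/\eta\rceil$ and $q=S^r$. For large $n$,
$$2r|C|+2\le q^\eta.\tag{4}$$

**Construction:** For each word $y\in[S]^r$, create a leaf $o(y)$ and a guard. For each word $y$ over $[S]$ of length less than $r$, create a copy $C_y$ of the gates of $C$, with output gate $o(y)$. Identify the variable $z_s$ of $C_y$ with $o(ys)$.

The inputs are defined as follows.

- An OR gate with operands $v,v'$ has $P^+=\{v\}$ and $P^-=\{v'\}$.
- An AND gate with operands $v,v'$ has $P^+=P^-=\{v,v'\}$.
- A guard has $P^+=P^-=\{o(\emptyset)\}$, where $\emptyset$ is the empty word.

No guard is an input, so the relation is acyclic.

The order begins with all the leaves, each followed by its guard. The gates come next. A **class** consists of the copies of one gate of $C$ over all words of one length, and we make each class an interval. There are $r|C|$ classes, and $|\Lambda|\le(|C|+2)q\le q^{1+\eta}$.

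**Completeness:** Let $C$ accept $T$, with $|T|\le S^\eta$. Schedule the following intervals.

1. The leaves $o(y)$ with $y\in T^r$, one at a time.
2. For $j=r-1,\dots,0$ and $y\in T^j$, the gates of $C_y$ that are true in $C$ on input $T$. Take them one at a time in topological order.
3. The interval of all leaves and guards.
4. The classes, by decreasing word length, and in topological order within each length.

In Stage 2, choose the sign of an OR gate so that it selects an operand that is true on $T$. All other signs are arbitrary. Stage 2 covers $o(\emptyset)$, which permits Stage 3. In Stage 4, all inputs of a class are covered before the class. So (1) holds, and by (4) the length is at most
$$(1+r|C|)\,q^\eta+1+r|C|\le q^{2\eta}.$$

**Soundness:** Let $\varphi$ be unsatisfiable, and let $F$ be a set of fewer than $q^{1-\eta}$ leaves. Evaluate all gates with exactly the leaves in $F$ set to true.

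By Lemma 1 and induction, a true output $o(y)$ has at least $S^{(1-\eta)(r-|y|)}$ true leaves below it. Hence $o(\emptyset)$ is false.

Let $Z$ consist of all guards, all false leaves and all false gates. A false OR gate has two false operands, and a false AND gate has at least one. Each guard has the false gate $o(\emptyset)$ in both input sets. So $Z$ is a deadlock disjoint from $F$. ∎

## 5 $(k,D)$-LayeredCompression is Hard to Approximate

**Proof Outline:** We encode a network in a cubical array, called a tile, and repeat the tile $g$ times along each axis. A schedule yields a layering by slabs, and each slab serves $g^{k-1}$ copies of the tile.

For an unsatisfiable formula, a layering of the tile must either have box endpoints at very many leaves or use a box bounded in at least $t$ axes. Such a box serves only $O(g^{k-t})$ copies. Either way the whole array needs about $g^t$ boxes. The aim is to design a tile with $t=k$.

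### 5.1 Repeating a Tile

A **tile** for $\Lambda$ is an array on $B^k$, where
$$B=\{\text{sheets}\}\times\Lambda\times\{\text{offsets}\}$$
is ordered lexicographically. The sets of sheets and offsets have constant size. We omit the offset when there is only one. Elements of $B$ are **positions**, so a voxel has a sheet and a label on each axis.

A layering of the tile **marks** a leaf $u$ if the right endpoint of some box, on some axis, is a position with label $u$.

**Observation 2.** Let $Z$ be a deadlock with no marked leaf. Suppose an interval of a box of the layering contains a position with label in $Z$. Then it contains a position on the same sheet whose label is a non-leaf of $Z$.

*Proof.* If the label is a leaf, the interval cannot end at that leaf. It therefore reaches the guard, which is in $Z$. ∎

**Lemma 3.** Fix $k\ge2$, $1\le t\le k$, an integer $\kappa$, and error bounds $\varepsilon\le\varepsilon'$. Suppose that every network has a polynomial time computable tile with $|B|\le\kappa|\Lambda|$ and the following properties.

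- **(C)** If there is a schedule of length $c$, then the tile has a layering by at most $\kappa c$ slabs that is valid for $\varepsilon$.
- **(S)** If a layering of the tile is valid for $\varepsilon'$, and each of its boxes is bounded in fewer than $t$ axes, then it marks a leaf of every deadlock.

Then for every $\delta>0$ it is NP-hard to distinguish $\mathrm{OPT}(A,\varepsilon)\le m$ from $\mathrm{OPT}(A,\varepsilon')>m^{t-\delta}$, on cubes of side at most $m^k$ with the same values as the tile.

*Proof.* Assume $\delta\le1$ is rational. Apply Lemma 2 with $\eta=\delta/(8k^2)$, padding the formula so that $n$ is large. Put
$$g=\big\lfloor q^{(1-\eta)/(k-1)}\big\rfloor,\qquad m=\kappa g\lceil q^{2\eta}\rceil.$$
Let $A$ consist of $g^k$ copies of the tile. It has polynomial size, and its side is at most $\kappa gq^{1+\eta}$. This is at most $m^k$ for large $q$, since $m^k\ge\kappa g\cdot2^{1-k}q^{1+3\eta}$.

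**Completeness:** If the formula is satisfiable, (C) gives a layering of the tile by at most $\kappa q^{2\eta}$ slabs. Replace each slab by its $g$ translates along its own axis, extended across the whole array in the other axes. On each copy of the tile this induces the original layering. So $\mathrm{OPT}(A,\varepsilon)\le m$.

**Soundness:** Let the formula be unsatisfiable. Suppose $A$ has a layering valid for $\varepsilon'$ with
$$M\le g^t/4^{k+1}$$
boxes. Restrict it to a uniformly random copy of the tile, dropping the boxes that miss this copy.

A restricted box can be bounded in an axis only if the copy's range on that axis contains an endpoint of the original box. These events have probability at most $2/g$ and are independent over the axes. So the probability that some restricted box is bounded in at least $t$ axes is at most
$$M\binom kt(2/g)^t\le1/4.$$

The last position of $B$ does not carry a leaf. Hence every mark comes from a right endpoint of an original box, and the expected number of marked leaves is at most
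$$kM/g\le g^{t-1}/4\le q^{1-\eta}/4.$$

By Markov's inequality, some copy has fewer than $q^{1-\eta}$ marked leaves and no box bounded in $t$ or more axes. Lemma 2 gives a deadlock with no marked leaf, contradicting (S). Therefore $\mathrm{OPT}(A,\varepsilon')>g^t/4^{k+1}$.

Finally, $m=O(g^{1+4k\eta})$, so $m^{t-\delta}=O(g^{t-\delta/2})$. This is smaller than $g^t/4^{k+1}$ for large $n$. ∎

### 5.2 A Tile for Vector Fields

To reach $t=k$ we must obstruct even a box that spans only one axis. A line in direction $l$ has fixed labels on the other $k-1$ axes. We put $2(k-1)$ vectors on the line, one for each of these labels and each sign. Together the vectors are infeasible. However, any one of the labels can be scheduled as soon as its inputs of one sign are covered, whatever the state of the others.

**The Vectors:** Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and let $\mathbf 1$ be their sum. For distinct axes $a,l$ and a sign $\sigma$, define
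$$v_{a,l,\sigma}=\big(\sigma e_a,\ (k-1)e_a+e_l-\mathbf 1\big)\in\mathbb Z^{2k}.$$
For an axis $b$ and signs $s,\beta$, define
$$w_{b,s,\beta}=\big(s(\mathbf 1-e_b)-\beta(2k-3)e_b,\ -2e_b\big)\in\mathbb Z^{2k}.$$
The squared lengths do not depend on the indices:
$$\nu=|v_{a,l,\sigma}|^2=k^2-3k+3,\qquad \omega=|w_{b,s,\beta}|^2=(2k-3)^2+k+3.$$
Fix a rational $\varepsilon>0$ with $\nu-1/\omega\le\varepsilon^2<\nu$. Our summaries are $c_{b,s,\beta}=w_{b,s,\beta}/\omega$.

**Lemma 4.**

1. For each $l$, no ball of radius $\varepsilon$ contains all the vectors $v_{a,l,\sigma}$ with $a\ne l$ and $\sigma=\pm$.
2. The summary $c_{b,s,\beta}$ is within $\varepsilon$ of $0$. It is also within $\varepsilon$ of $v_{a,l,\sigma}$ in each of these cases:
   - (i) $b=a$ and $\sigma=-\beta$;
   - (ii) $b=l$ and $\sigma=s$;
   - (iii) $b\notin\{a,l\}$.

*Proof.* For fixed $l$, the $2(k-1)$ vectors sum to zero. Indeed, their first halves cancel in pairs, and
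$$\sum_{a\ne l}\big((k-1)e_a+e_l-\mathbf 1\big)=(k-1)(\mathbf 1-e_l)+(k-1)(e_l-\mathbf 1)=0.$$
Their mean squared distance from any point $c$ is therefore $\nu+|c|^2>\varepsilon^2$. This proves the first part.

For the second part, write $v$ and $w$ for the two vectors. Their inner product is
$$\langle v,w\rangle=\begin{cases}(2k-3)-2(k-2)=1&\text{in case (i)},\\ 1+0=1&\text{in case (ii)},\\ \sigma s+2\ge1&\text{in case (iii)}.\end{cases}$$
Hence $|v-w/\omega|^2\le\nu-2/\omega+1/\omega\le\varepsilon^2$. Also $|w/\omega|^2=1/\omega\le\nu-1/\omega$, because $\nu\ge1$ and $\omega\ge2$. ∎

*Proof of Theorem 2.* It suffices to treat $D=2k$. We verify Lemma 3 with $t=k$ and $\varepsilon'=\varepsilon$.

**Construction:** The sheets are $+$ and $-$. The offsets are the residues modulo $Q=2k(k-1)$. Fix a bijection between these residues and the triples $(a,l,\sigma)$ with $a\ne l$.

Write a voxel as $p=((s_j,u_j,i_j))_{j=1}^k$. Its **type** is the triple corresponding to $i_1+\dots+i_k \bmod Q$. For a voxel of type $(a,l,\sigma)$, set
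$$A(p)=\begin{cases}v_{a,l,\sigma}&\text{if }s_l=\sigma\text{ and }u_l\in P^\sigma(u_a),\\0&\text{otherwise.}\end{cases}$$

**Property (C):** Go through a schedule in order. At step $i$, for every axis $b$ and sheet $s$, list the slab
$$\{p:\ s_b=s,\ u_b\in J_i\}$$
with summary $c_{b,s,\beta_i}$. This uses $2k$ slabs per step and covers the tile.

Zero values are decoded accurately by every summary. Let $A(p)=v_{a,l,\sigma}$, and let the first slab containing $p$ have parameters $(i,b,s)$. Then no label of $p$ lies in $J_1\cup\dots\cup J_{i-1}$.

- If $b=a$, then $J_i$ is the first interval containing $u_a$. Its input $u_l\in P^\sigma(u_a)$ is not covered earlier, so (1) forces $\sigma=-\beta_i$.
- If $b=l$, then $\sigma=s_l=s$.
- Otherwise $b\notin\{a,l\}$.

In each case Lemma 4 shows that $p$ is decoded within $\varepsilon$.

**Property (S):** Consider a valid layering in which every box spans some axis. Suppose $Z$ is a deadlock with no marked leaf. Let $W$ be the set of voxels all of whose labels lie in $Z$. Let $R$ be the first box meeting $W$, and let $l$ be an axis that it spans.

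By Observation 2, on each axis $a\ne l$ we can fix a position in the interval of $R$ whose label $u_a$ is a non-leaf of $Z$. These positions determine a line in direction $l$ contained in $R$.

For each $a\ne l$ and each $\sigma$, choose a voxel of this line as follows. On axis $l$, take sheet $\sigma$, a label in $P^\sigma(u_a)\cap Z$, and the offset that makes the type $(a,l,\sigma)$. This voxel lies in $R\cap W$ and has value $v_{a,l,\sigma}$.

By Lemma 4, $R\cap W$ is infeasible. This contradicts Observation 1. ∎

### 5.3 A Tile for a Scalar Energy in the Plane

In the plane, seven scalar values can replace the vectors.

*Proof of Theorem 3, part 1.* We verify Lemma 3 with $t=2$ and $\varepsilon=\varepsilon'=3/2$.

**Construction:** There are five sheets $\mathsf G,\mathsf U^+,\mathsf U^-,\mathsf V^+,\mathsf V^-$. Write $\mathsf G(u)$ for the position with sheet $\mathsf G$ and label $u$, and similarly for the other sheets. Define a weighted undirected graph on $B$ by the following edges, for all labels $u,v$ and signs $\sigma$.

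| Edge | Weight |
|---|---|
| $\{\mathsf G(v),\mathsf U^\sigma(v)\}$ | $\sigma$ |
| $\{\mathsf U^\sigma(v),\mathsf V^\sigma(v)\}$ | $-3\sigma$ |
| $\{\mathsf V^\sigma(v),\mathsf G(u)\}$, when $v\in P^\sigma(u)$ | $2\sigma$ |

The tile is the weighted adjacency matrix of this graph, with zeros at non-edges.

**Property (C):** At step $i$ of a schedule, list the row slab and the column slab of each of the following intervals, in this order:

1. $\mathsf G(J_i)$, with summary $-\beta_i/2$.
2. $\mathsf U^\sigma(J_i)$, with summary $-3\sigma/2$, for both $\sigma$.
3. $\mathsf V^\sigma(J_i)$, with summary $\sigma$, for both $\sigma$.

This uses ten slabs per step, and all summaries are within $3/2$ of zero. The entry of an edge receives the summary of the endpoint that is covered first.

For an edge of weight $\sigma$, this endpoint is $\mathsf G(v)$. For an edge of weight $-3\sigma$, it is $\mathsf U^\sigma(v)$. In both cases the error is at most $3/2$.

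For an edge of weight $2\sigma$, the error is $1$ if $\mathsf V^\sigma(v)$ is covered first. If instead $\mathsf G(u)$ is covered first, at step $i$, then $v\notin J_1\cup\dots\cup J_{i-1}$. By (1) we have $\beta_i=-\sigma$. The summary is then $\sigma/2$, and the error is $3/2$.

**Property (S):** Consider a valid layering by slabs, and suppose $Z$ is a deadlock with no marked leaf. Call $\mathsf G(u)$ **live** if $u\in Z$. Call $\mathsf U^\sigma(v)$ and $\mathsf V^\sigma(v)$ live if $v\in Z\cap P^\sigma(u)$ for some $u\in Z$. Let $W$ be the set of entries whose row and column are both live.

By symmetry, we may assume that the first slab $R$ meeting $W$ consists of whole rows. By Observation 2, it contains a live row that is not of the form $\mathsf G(u)$ with $u$ a leaf. Within $W$:

- a live row $\mathsf G(u)$, with $u$ a non-leaf, contains $2$ and $-2$;
- a live row $\mathsf U^\sigma(v)$ contains $\sigma$ and $-3\sigma$;
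- a live row $\mathsf V^\sigma(v)$ contains $-3\sigma$ and $2\sigma$.

Each pair differs by more than $3=2\varepsilon$. So $R\cap W$ is infeasible, contradicting Observation 1. ∎

### 5.4 A Tile for a Scalar Energy in Higher Dimensions

For scalar values in higher dimensions, we place inputs of both signs in the same voxel. Each bounded axis then uses up two spanned axes.

*Proof of Theorem 3, part 2.* Put $h=\lfloor k/3\rfloor$. We verify Lemma 3 with $t=h+1$, $\varepsilon=1$ and the given $\varepsilon'<2$.

**Construction:** The sheets are $+$ and $-$. Call a voxel $p=((s_j,u_j))_{j=1}^k$ **$\sigma$-safe** if, for every axis $a$ with $s_a=-\sigma$, both $P^+(u_a)$ and $P^-(u_a)$ meet $\{u_1,\dots,u_k\}$.

No voxel is safe for both signs. Otherwise each of its labels would have an input among its labels, and the input relation would have a cycle. Set $A(p)=2\sigma$ if $p$ is $\sigma$-safe, and $A(p)=0$ if it is safe for neither sign.

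**Property (C):** At step $i$ of a schedule, for every axis $b$ and sheet $s$, list the slab $\{p: s_b=s,\ u_b\in J_i\}$ with summary $s$. Zero values have error $1$.

Let $p$ be $\sigma$-safe, and let its first slab have parameters $(i,b,s)$. Suppose $s=-\sigma$. Then $p$ has a label in $P^{\beta_i}(u_b)$. By (1) this label was covered before step $i$, and so was $p$, a contradiction. Hence $s=\sigma$, and the error is $1$.

**Property (S):** Consider a layering valid for $\varepsilon'$ whose boxes are each bounded in at most $h$ axes. Suppose $Z$ is a deadlock with no marked leaf. Let $W$ be the set of voxels with all labels in $Z$, and let $R$ be the first box meeting $W$.

Choose $h$ axes that include all those in which $R$ is bounded. By Observation 2, on each of them we can fix a position in the interval of $R$ whose label is a non-leaf of $Z$. For each of these $h$ labels, pick one input of each sign in $Z$.

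At least $2h$ axes remain, and $R$ spans all of them. Place the chosen inputs on these axes, and fill any unused axes with labels of $Z$. If all the remaining axes use sheet $\sigma$, the resulting voxel lies in $R\cap W$ and is $\sigma$-safe.

This works for both signs, so $R\cap W$ contains the values $2$ and $-2$. It is infeasible for $\varepsilon'<2$, contradicting Observation 1. ∎
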